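\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tm}{\tau^{\mathrm m}}
\newcommand{\tp}{\tau^{\mathrm r}}
\newcommand{\wc}{\omega_{\mathrm c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathrm T}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Phase, gain and depth:\\ when wide networks learn with prospective errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Generalized Latent Equilibrium (GLE), each error neuron replaces the acausal adjoint of a neuronal filter by its causal inverse, which has the right phase and the wrong gain.
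We ask what these distortions add up to in a network.
We consider wide, randomly initialized feedforward networks in the kernel regime, with fixed time constants and errors that act only on plasticity, learning slowly and online from periodic band-limited input.
Linear networks that mix instantaneous neurons with one type of retrospective neuron have a critical frequency, given by $\arctan\wc\tm+\arctan\wc\tp=\pi/4$ for every mixing ratio.
On any input below it, all sufficiently deep networks learn every linear filter of that input exactly.
Arbitrarily little above it, there are two-tone inputs on which all sufficiently deep networks are unstable.
For tanh networks, an input is free of instability under every architecture if and only if the overlap between its values at two times depends only on the time difference.
\end{abstract}

\section{Introduction}

A synapse has to change now, while the consequences of its activity are still on their way through the network.
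Backpropagation through time (BPTT) and its continuous counterpart, the adjoint method (AM), wait for these consequences and then trace them backward.
A physical circuit that never stops has no obvious way of doing the same~\cite{lillicrap}.

Generalized Latent Equilibrium (GLE), introduced by Ellenberger et al.~\cite{gle}, offers an economical substitute.
A neuron with membrane time constant $\tm$ and prospective time constant $\tp$ applies the filter
\begin{equation}
H(\omega)=\frac{1+i\omega\tp}{1+i\omega\tm}\;.
\end{equation}
Its adjoint is the acausal filter $\overline H$.
The GLE error neuron exchanges the two time constants and applies $1/H$ instead.
This has exactly the phase of $\overline H$, but the reciprocal gain.
Ellenberger et al.\ argue that phase matters most, support this with simulations, and note that convergence is not guaranteed outside the regime $\omega\tau\lesssim1$.

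The phase argument concerns one neuron at one frequency.
A synapse deep in a network, however, reaches the output along many paths with different filters, and it transmits all frequencies with the same weight.
Correcting an error at one frequency therefore disturbs the others.
Do these disturbances cancel as the paths multiply, or do they accumulate?
Existing guarantees concern equal or nearly equal time constants~\cite{le,zucchet}, and a recent correction of the gain has been assessed by simulation~\cite{vle}.
We know of no earlier theorem on the convergence or divergence of GLE learning in deep networks with $\tm\ne\tp$.

We show that both outcomes occur, for wide random networks that learn slowly from periodic band-limited input.
In deep linear networks with one instantaneous and one retrospective population, cancellation is guaranteed as long as the phase of $H$ changes faster with frequency than its logarithmic gain, and no further.
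This turns $\omega\tau\lesssim1$ into an exact threshold.
Below it, GLE descends a frequency-weighted cost, and its learning rates are spread exponentially less than those of the exact gradient.
For tanh networks, we determine the inputs on which no architecture is unstable.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:wide} gives its wide limit.
Section~\ref{sec:critical} establishes the critical frequency, and Section~\ref{sec:nonlinear} treats nonlinear networks.
Related work and limitations follow in the Discussion.
All proofs are in the Methods.

\section{Results}

\subsection{Networks and learning rule}\label{sec:setup}

Signals have period $T$ and norm $\|f\|^2=T^{-1}\int_0^T|f|^2$.
A kernel acts by $Kf(t)=T^{-1}\int_0^TK(t,t')f(t')\,dt'$.
We write $K_{\omega\omega'}$ for its matrix in the basis $e^{i\omega t}$, and $\circ$ for pointwise products.
An \emph{input} is a nonzero real, vector-valued trigonometric polynomial, with frequency set $F$ and overlap kernel $G$:
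\begin{equation}
x(t)=\sum_{\omega\in F}\hat x_\omega e^{i\omega t}\quad(\hat x_\omega\neq0)\;,\qquad
G(t,t')=x(t)^\TT x(t')\;,\qquad
G_{\omega\omega'}=\hat x_\omega^\TT\,\overline{\hat x_{\omega'}}\;.
\end{equation}
A \emph{target} is a continuous real $T$-periodic function $f^*$.

A neuron with input $a$ obeys $\tm\dot u=-u+a$ and emits $\varphi(u+\tp\dot u)=\varphi(Ha)$, where $\tm,\tp>0$.
It is called instantaneous, retrospective or prospective if $\tp$ is equal to, less than or greater than $\tm$.
The network has $L\ge1$ hidden layers of width $n$ and one instantaneous linear output:
\begin{equation}\label{eq:forward}
a_\ell=A_\ell r_{\ell-1}+\sigma_\ell b_\ell\;,\qquad
A_\ell=\frac{g_\ell W_\ell}{\sqrt{n_{\ell-1}}}\;,\qquad
r_\ell=\varphi(\mathbf H_\ell a_\ell)\;,\qquad r_0=x\;,\qquad f=a_{L+1}\;.
\end{equation}
Here $n_0=1$, $n_\ell=n$ otherwise, and $\mathbf H_\ell$ applies each neuron's own filter.
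The parameters $\theta=(W_\ell,b_\ell)_\ell$ start as independent standard Gaussians.
Errors and plasticity are those of GLE for the squared loss:
\begin{equation}\label{eq:gle}
\begin{gathered}
e_{L+1}=f^*-f\;,\qquad
e_\ell=\mathbf H_\ell^{-1}\big[\varphi'(\mathbf H_\ell a_\ell)\circ A_{\ell+1}^\TT e_{\ell+1}\big]\;,\\
\dot W_\ell=\eta\,\eta_\ell\,\frac{g_\ell}{\sqrt{n_{\ell-1}}}\,e_\ell r_{\ell-1}^\TT\;,\qquad
\dot b_\ell=\eta\,\eta_\ell\,\sigma_\ell e_\ell\;.
\end{gathered}
\end{equation}
All of these equations run simultaneously.
As in the large simulations of~\cite{gle}, errors do not enter the somatic voltage.
Time constants are not learned.

An \emph{architecture} consists of the depth $L$, an activation $\varphi\in C^2$ with bounded $\varphi'$ and $\varphi''$, constants $g_\ell>0$ and $\sigma_\ell,\eta_\ell\ge0$, and finitely many populations in each layer.
Population $\nu$ of layer $\ell$ has filter $H_{\ell\nu}$, and its share of the layer tends to $p_{\ell\nu}>0$.

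We say that a statement holds \emph{for wide networks and slow learning} if, with probability tending to one as $n\to\infty$, it holds for all sufficiently small $\eta>0$.
How small may depend on the network and its initial voltages.

\subsection{Wide GLE networks follow a linear equation}\label{sec:wide}

Let $\Sigma_1=g_1^2G+\sigma_1^2$.
For a centered Gaussian process $a$ with covariance $\Sigma_\ell$, put $y_\nu=H_{\ell\nu}a$ and define
\begin{equation}
\Sigma_{\ell+1}(t,t')=g_{\ell+1}^2\sum_\nu p_{\ell\nu}\E\big[\varphi(y_\nu(t))\varphi(y_\nu(t'))\big]+\sigma_{\ell+1}^2\;,\qquad
D_{\ell\nu}(t,t')=\E\big[\varphi'(y_\nu(t))\varphi'(y_\nu(t'))\big]\;.
\end{equation}
The \emph{GLE kernel} $\Theta=\Theta_{L+1}$ is given by $\Theta_1=\eta_1\Sigma_1$ and
\begin{equation}\label{eq:kernel}
\Theta_{\ell+1}=\eta_{\ell+1}\Sigma_{\ell+1}+g_{\ell+1}^2\sum_\nu p_{\ell\nu}\,D_{\ell\nu}\circ\big(H_{\ell\nu}\,\Theta_\ell\,H_{\ell\nu}^{-1}\big)\;.
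\end{equation}
Exact gradient descent has the neural tangent kernel $\Theta^{\mathrm{AM}}$~\cite{jacot}, in which $H\Theta_\ell H^*$ replaces $H\Theta_\ell H^{-1}$.
The former operation preserves positivity.
The latter preserves the spectrum, but an average of operators with positive spectra can have negative eigenvalues.
We call an architecture \emph{unstable} on an input if $\Theta$ has an eigenvalue with negative real part.

Let $f_\theta$ be the periodic output at frozen parameters $\theta$, and let $\eps_\theta=f^*-f_\theta$.

\begin{theorem}\label{thm:limit}
Fix an architecture, an input, a target and $S,\delta>0$.
For wide networks and slow learning,
\begin{equation}
\sup_{0\le s\le S}\big\|\eps_{\theta(s/\eta)}-e^{-s\Theta}\eps_{\theta(0)}\big\|\le\delta\;.
\end{equation}
If the architecture is unstable, there is a function $\psi\ne0$ with the following property.
For every target not orthogonal to $\psi$ and every $B$, we have $\sup_t\|\eps_{\theta(t)}\|>B$ for wide networks and slow learning.
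\end{theorem}

\subsection{Deep linear networks have a critical frequency}\label{sec:critical}

By a \emph{linear network} we mean one with $\varphi(y)=y$, $g_\ell=\eta_\ell=1$, $\sigma_\ell=0$ and the same populations in every layer.
In particular, all layers are plastic.
Its output lies in $V=\operatorname{span}\{e^{i\omega t}:\omega\in F\}$.
The targets in $V$ are exactly the linear time-invariant filters of the input, such as its delayed copies.
The kernel vanishes on $V^\perp$, and on $V$ Eqn.~\eqref{eq:kernel} gives
\begin{equation}\label{eq:linear}
\Theta_{\omega\omega'}=G_{\omega\omega'}M_{\omega\omega'}\;,\quad
M_{\omega\omega'}=\sum_{j=0}^L\Psi_{\omega\omega'}^{\,j}\Phi_{\omega\omega'}^{L-j}\;,\quad
\Phi_{\omega\omega'}=\sum_\nu p_\nu\frac{H_\nu(\omega)}{H_\nu(\omega')}\;,\quad
\Psi_{\omega\omega'}=\sum_\nu p_\nu H_\nu(\omega)\overline{H_\nu(\omega')}\;.
\end{equation}

A \emph{two-population network} is a linear network in which a fraction $p\in(0,1)$ of the neurons has a retrospective filter $H$, and the rest are instantaneous.
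Put $P(\omega)=(1+i\omega\tm)(1+i\omega\tp)$, and define $\wc>0$ by $\arg P(\wc)=\pi/4$, that is,
\begin{equation}\label{eq:wc}
\tm\tp\wc^2+(\tm+\tp)\,\wc=1\;.
\end{equation}
On $V$, we use the weighted norm $\|f\|_*=\big\||H|^{-pL}f\big\|$.
Let $\mu=\min_{\omega\in F}|\hat x_\omega|^2$.

\begin{theorem}\label{thm:critical}
Consider two-population networks with given $p$ and $\tm>\tp>0$.
\begin{enumerate}
\item[(a)] Let $F\subset[-\wc,\wc]$.
There is an $L_0$, depending only on $F$, $p$, $\tm$ and $\tp$, such that for every $L\ge L_0$
\begin{equation}\label{eq:lyap}
\re\langle\Theta f,f\rangle_*\ge\tfrac12\mu\|f\|_*^2\qquad(f\in V)\;.
\end{equation}
For these depths and every target in $V$, for wide networks and slow learning, the weights converge and the online error $f^*(t)-f(t)$ tends to zero exponentially.
\item[(b)] For every $\Omega>\wc$, there are a scalar input made of two tones with frequencies below $\Omega$, and constants $c>0$ and $\chi>1$, such that for all sufficiently large $L$ the kernel $\Theta$ has an eigenvalue with real part at most $-c\chi^L$.
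\end{enumerate}
\end{theorem}

The mechanism can be read off from Eqn.~\eqref{eq:linear}.
Consider a path with $k$ retrospective neurons.
An error at frequency $\omega'$ descends it with the factor $H(\omega')^{-k}$, and the resulting weight change acts at frequency $\omega$ with the factor $H(\omega)^k$.
For $\omega=\omega'$, the product is one on every path.
For $\omega\ne\omega'$, averaging over $k$ makes the phases cancel, but it also favors the paths with the largest gain.
Since $(\log H)'=-i(\tm-\tp)/P$, phase and logarithmic gain first change equally fast at $\wc$.

The threshold tends to $1/\tm$ as $\tp\to0$.
As $\tp\to\tm$, it tends to the finite value $(\sqrt2-1)/\tm$, although GLE is exact at $\tp=\tm$.
Thus any lag in any fraction of the neurons produces an instability at sufficient depth.

Individual inputs can be classified more finely.
For a nonconstant input, define
\begin{equation}\label{eq:w}
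w(\omega,\omega')=\Phi_{\omega\omega'}\Phi_{\omega'\omega}
=1-p(1-p)\frac{(\tm-\tp)^2(\omega-\omega')^2}{P(\omega)P(\omega')}\;,\qquad
\chi=\max_{\omega\ne\omega'\in F}|w(\omega,\omega')|^{1/2}\;.
\end{equation}

\begin{theorem}\label{thm:chi}
Consider two-population networks.
If the input is scalar and $\chi>1$, then there is $c>0$ such that $\Theta$ has an eigenvalue with real part at most $-c\chi^L$ for a set of depths of positive lower density.
If $p=1/2$ and $\chi<1$, then the conclusions of Theorem~\ref{thm:critical}(a) hold.
\end{theorem}

For equal populations, this decides every scalar input with $\chi\ne1$.
The small hierarchical network of~\cite{gle} has $p=1/2$, $\tm=1$ and $\tp=0.1$, so that $\wc\approx0.84$.
Its input contains the frequencies $1.07$ and $1.98$, for which $\re[P(\omega)P(\omega')]<0$ and hence $\chi>1$.
That shallow nonlinear network learns successfully, but its wide linear counterparts are unstable at infinitely many depths.

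Instability need not wait for great depth.
With the same populations, take $L=1$ and $x=1+\sqrt2\cos10t$.
Then $M_{\omega\omega'}=1+H(\omega)K(\omega')$ with $K=(1/H+\overline H)/2$.
The nonzero eigenvalues of $\Theta$ are therefore those of
\begin{equation}
\sum_{\omega\in F}|\hat x_\omega|^2\begin{pmatrix}1&H(\omega)\\K(\omega)&H(\omega)K(\omega)\end{pmatrix}
\approx\begin{pmatrix}2&1.109\\3.804&1.510\end{pmatrix},
\end{equation}
whose determinant is about $-1.2$.

Below the threshold, the wrong gain is useful, because it compensates for the attenuation of fast signals.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:critical}(a), suppose that $F$ contains two frequencies of different absolute value.
As $L\to\infty$, the ratio $\max|\lambda|/\min\re\lambda$ over the eigenvalues on $V$ is $O(L)$ for $\Theta$, and grows at least exponentially for $\Theta^{\mathrm{AM}}$.
\end{corollary}

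Both regimes persist for richer mixtures, such as those used for classification in~\cite{gle}.

\begin{proposition}\label{prop:mix}
Consider linear networks with a fixed mixture that contains instantaneous and retrospective neurons, and no prospective ones.
Theorem~\ref{thm:critical}(a) holds with some $\omega_0>0$ in place of $\wc$, with $\prod_\nu|H_\nu|^{p_\nu}$ in place of $|H|^p$, and with $L_0$ depending on $F$ and the mixture.
Conversely, every sufficiently deep network is unstable on $1+\cos\omega t$ for all sufficiently large $\omega$.
\end{proposition}

\subsection{Nonlinear networks and steady inputs}\label{sec:nonlinear}

A nonlinearity creates harmonics, so the bandwidth of the input no longer bounds the frequencies inside the network.
There is, however, a symmetry that removes the interaction between frequencies altogether.
Call an input \emph{steady} if $G(t,t')$ depends only on $t-t'$, or equivalently, if the vectors $\hat x_\omega$ are mutually orthogonal.
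Examples are banks of sine--cosine clocks, and band-limited patterns that move at constant speed around a sufficiently fine, evenly spaced ring of sensors.

\begin{theorem}\label{thm:steady}
\leavevmode
\begin{enumerate}
\item[(a)] On a steady input, $\Theta$ is self-adjoint and positive semidefinite for every architecture.
Suppose in addition that $\varphi=\tanh$, $\sigma_1>0$, some $\eta_\ell>0$, and $T$ is the least period of $x$.
Then $\Theta$ is injective.
For every target and $\delta>0$, there is then an $S$ such that, for all large $n$ and with probability at least $1-\delta$, we have $\|\eps_{\theta(S/\eta)}\|\le\delta$ for all sufficiently small $\eta$.
\item[(b)] On every input that is not steady, some tanh architecture with at most two populations per layer and with all $\sigma_\ell,\eta_\ell>0$ is unstable.
\end{enumerate}
\end{theorem}

Part (a) restricts neither depth, nor time constants, nor frequencies.
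It applies even if only the bottom layer is plastic.
The architecture in (b) depends on the input; it may be deep, contain prospective neurons and have very unequal learning rates.

\section{Discussion}

In the networks studied here, GLE succeeds when the interaction between frequencies is suppressed.
A steady input suppresses it by symmetry.
A deep linear network with diverse time constants suppresses it by dispersing the delays of its paths, provided that the input is slow enough.

\subsection{Connection to related approaches}

\paragraph{Prospective neurons}
For $\tm=\tp$, GLE reduces to Latent Equilibrium~\cite{le}.
Zucchet et al.~\cite{zucchet} prove that such neurons track the instantaneous network, and treat a mismatch to first order.
Brandt et al.~\cite{vle} learn backward weights to offset the gain of GLE.
The single-neuron Fourier analysis from which we start is that of~\cite{gle}.
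Our theorems concern the learning trajectory itself, at a fixed mismatch of any size.

\paragraph{Tangent kernels}
The kernel limit is due to Jacot et al.~\cite{jacot}.
Analogous kernels have been studied for feedback alignment and related rules~\cite{bordelon} and for surrogate gradients~\cite{eilers}.
Theorem~\ref{thm:limit} adapts known techniques, namely Gaussian conditioning~\cite{yang} and sup-norm bounds on backpropagated vectors~\cite{liu}.
Our contribution is the analysis of the recursion~\eqref{eq:kernel}.

\paragraph{Adaptive control and inversion}
Averaging, and the dependence of slow adaptation on the input spectrum, are classical in adaptive control~\cite{riedle,anderson}.
There, instability typically comes from an uncompensated phase lag.
Here it arises although the phase is exact along every path.
The benefit of inverses over transposes in Corollary~\ref{cor:rates} recalls the link between target propagation and the Gauss--Newton method~\cite{meulemans}.
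The rescaling behind $\|\cdot\|_*$ resembles the imaginary gauge transformation of Hatano and Nelson~\cite{hatano}.

\subsection{Neurophysiology}

For $\tm=20$\,ms and $\tp=2$\,ms, Eqn.~\eqref{eq:wc} corresponds to about $6.7$\,Hz.
Our model is far too simple for this number to be a prediction about cortex.
It does suggest that a GLE circuit which learns from faster signals would benefit from receiving them as a population code with approximately steady overlaps.

\subsection{Open questions and future work}

We take the depth first, then the width, then the learning rate, and we do not estimate the required width.
In Theorem~\ref{thm:critical}(a), the two norms can differ by a factor exponential in $L$, so the ordinary cost need not decrease monotonically.
Instability means that the error exceeds any given bound in sufficiently wide networks.
It does not exclude a later recovery outside the kernel regime.
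We have not located the threshold for general mixtures or for a given nonlinear architecture.
Nor do our results cover aperiodic input, somatic error feedback or the Adam optimizer used in~\cite{gle}.

\section{Conclusion}

Correct phase in every neuron does not ensure stable learning in a network.
For wide networks that learn slowly from periodic band-limited input, we have found two sharp conditions that do: a bandwidth of at most $\wc$ for deep linear two-population networks, and steadiness of the input for arbitrary tanh architectures.

\section{Methods}

\subsection{The kernel at finite width}

On periodic signals, $H_{j\nu}$ and $H_{j\nu}^{-1}$ are convolutions with finite signed measures $h_{j\nu}$ and $\tilde h_{j\nu}$.
Freeze $\theta$ and fix a layer $\ell$.
Given populations $\nu_j$ and times $t_j$ for $\ell\le j\le L$, let $E_j$ be the diagonal matrix with entries $\varphi'(\mathbf H_ja_j)(t_j)$ on population $\nu_j$, and zero elsewhere.
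Put
\[
v=E_\ell A_{\ell+1}^\TT E_{\ell+1}\cdots E_LA_{L+1}^\TT\;,\qquad
\rho_\ell(t)=\big(g_\ell r_{\ell-1}(t)/\sqrt{n_{\ell-1}},\ \sigma_\ell\big)\;,
\]
with $v=1$ if $\ell=L+1$.
By the chain rule, the gradient of $f_\theta(t)$ with respect to $(W_\ell,b_\ell)$ is
\begin{equation}\label{eq:J}
J_\ell(t)=\sum_{\nu_\ell,\dots,\nu_L}\int v\,\rho_\ell(t_{\ell-1})^\TT\prod_{j=\ell}^Lh_{j\nu_j}(du_j)\;,\qquad t_L=t\;,\quad t_{j-1}=t_j-u_j\;.
\end{equation}
Define $\tilde J_\ell$ in the same way, with $\tilde h$ in place of $h$ and with $t_{j-1}=t_j+u_j$.
A shift of the time variable shows that the period average of the update~\eqref{eq:gle} is $\eta U(\theta)$, where $U_\ell(\theta)=\eta_\ell T^{-1}\int_0^T\tilde J_\ell\,\eps_\theta$.
Its first-order effect on the output is $\eta\Theta^\theta\eps_\theta$, with
\[
\Theta^\theta(t,t')=\sum_\ell\eta_\ell\,\langle J_\ell(t),\tilde J_\ell(t')\rangle\;.
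\]

\begin{lemma}\label{lem:kernel}
There is a constant $C$ such that, for every $R$, the following holds on the Euclidean ball $|\theta-\theta(0)|\le R$.
With probability tending to one, $|J_\ell(t)|,|\tilde J_\ell(t)|\le C$ throughout the ball.
Moreover, $\sup_\theta\|\Theta^\theta-\Theta\|_{\mathrm{HS}}\to0$ in probability.
\end{lemma}

\begin{proof}
With probability tending to one, $\|W_\ell\|$ and $|b_\ell|$ are initially at most $3\sqrt n$.
We work on this event, with $n\ge R^2$.
Throughout the ball, $\|A_\ell\|=O(1)$ for $\ell\ge2$, and $|r_\ell|,|\dot r_\ell|=O(\sqrt n)$, with constants independent of $R$.
Hence $v$ and $\rho_\ell$ are bounded, which proves the first claim.

\emph{Forward limit.}
At initialization and given the lower layers, the components of $a_\ell$ are independent Gaussian processes with covariance $\rho_\ell(t)^\TT\rho_\ell(t')$.
By induction and Chebyshev's inequality, this covariance tends to $\Sigma_\ell(t,t')$ in probability.
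The bound on $\dot r$ makes the convergence uniform.
Likewise, if primes denote a second choice of populations and times,
\[
n^{-1}\tr E_jE_j'\to\mathbf 1_{\nu_j=\nu_j'}\,p_{j\nu_j}D_{j\nu_j}(t_j,t_j')\;.
\]

\emph{Backward limit.}
Let $B_\ell=E_\ell E_\ell'$ and $B_j=E_jA_jB_{j-1}A_j^\TT E_j'$.
Since $A_{L+1}$ is independent of $B_L$,
\[
v^\TT v'=A_{L+1}B_LA_{L+1}^\TT=g_{L+1}^2\,n^{-1}\tr B_L+o_P(1)\;.
\]
We claim that
\begin{equation}\label{eq:factor}
n^{-1}\tr B_j=g_j^2\,(n^{-1}\tr E_jE_j')(n^{-1}\tr B_{j-1})+o_P(1)\;.
\end{equation}
Let $\Pi$ project onto the span of the values of $r_{j-1}$ at $\lceil\sqrt n\rceil$ equally spaced times.
Then $|(I-\Pi)r_{j-1}(t)|=O(1)$ for all $t$.
Computing $E_j,E_j'$ from $A_j\Pi r_{j-1}$ therefore changes them by $O(1)$ in Frobenius norm.
Replacing the two explicit factors $A_j$ in $B_j$ by $A_j(I-\Pi)$ is a change of bounded norm and of rank $O(\sqrt n)$.
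Each modification alters $n^{-1}\tr B_j$ by $O(n^{-1/2})$.
Given the lower layers, $b_j$ and $A_j\Pi$, the rows of $A_j(I-\Pi)$ are independent Gaussians with covariance $g_j^2(I-\Pi)/n$.
The modified trace thus has the conditional mean stated in~\eqref{eq:factor}, up to $O(n^{-1/2})$, and its conditional variance tends to zero.

Hence $v^\TT v'\to\prod_{j=\ell}^Lg_{j+1}^2\mathbf 1_{\nu_j=\nu_j'}p_{j\nu_j}D_{j\nu_j}(t_j,t_j')$ in probability.
The kernel of $HKH^{-1}$ is $\iint K(t-u,t'+u')\,h(du)\,\tilde h(du')$, so inserting these limits into~\eqref{eq:J} gives the unrolled recursion~\eqref{eq:kernel}.
Bounded convergence, in the randomness and in all time variables, yields $\|\Theta^{\theta(0)}-\Theta\|_{\mathrm{HS}}\to0$ in probability.

\emph{Uniformity.}
Within the ball, $\rho_\ell$ and $A_j$ ($j\ge2$) change by $O(R/\sqrt n)$.
The vectors $a_j(t)$ change by $O(R)$, and so does $E_j$ in Frobenius norm.
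Telescope the product $v$, keeping the initial factors on the right.
Its change is at most $O(R)\,(n^{-1/2}+\sum_j|q_j|_\infty)$, where $q_j=A_{j+1}^\TT E_{j+1}\cdots E_LA_{L+1}^\TT$ is taken at initialization.
Given the hidden layers, the entries of $q_j$ are centered Gaussians of variance $O(1/n)$, so $|q_j|_\infty\to0$ in probability.
This estimate is independent of $\theta$, and bounded convergence applies again.
\end{proof}

\subsection{Online dynamics and proof of Theorem~\ref{thm:limit}}

Fix a network and a parameter ball.
We write $O_n$ for bounds that may depend on these and on the initial voltages, but not on $\eta$ or on time.
While $\theta(t)$ stays in the ball, the forward and error neurons form a cascade of stable filters.
All signals are therefore bounded, and $\dot\theta=O_n(\eta)$.
Choose $c>0$ smaller than every inverse time constant, and put
\[
\zeta(t)=e^{-ct}+\int_0^te^{-c(t-t')}|\dot\theta(t')|\,dt'\le e^{-ct}+O_n(\eta)\;.
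\]
Every signal differs by $O_n(\zeta(t))$ from its periodic counterpart at the frozen parameters $\theta(t)$.
Indeed, the frozen signals are Lipschitz in $\theta$.
By induction along the cascade, the difference $d$ for each voltage obeys $\tau\dot d=-d+O_n(\zeta+|\dot\theta|)$, and $c<1/\tau$ gives $d=O_n(\zeta)$.

Let $\theta_j$, $\eps_j$ and $\zeta_j$ denote $\theta$, $\eps_\theta$ and $\zeta$ at time $jT$, and let $m_j=\sup|\eps_j|$.
The maximum $N$ of $|\dot\theta|$ over the following period satisfies $N=O_n(\eta(m_j+\zeta_j+N))$.
For small $\eta$, this gives $N=O_n(\eta(m_j+\zeta_j))$.
Integrating over the period, and using that the gradient of $f_\theta$ is Lipschitz, we obtain
\begin{equation}\label{eq:step}
\begin{aligned}
\theta_{j+1}&=\theta_j+\eta T\,U(\theta_j)+O_n(\eta^2m_j+\eta\zeta_j)\;,\\
\eps_{j+1}&=(I-\eta T\,\Theta^{\theta_j})\,\eps_j+O_n(\eta^2m_j+\eta\zeta_j)\;,\\
\zeta_{j+1}&\le e^{-cT}\zeta_j+O_n(\eta m_j+\eta\zeta_j)\;.
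\end{aligned}
\end{equation}

Over $S/(\eta T)$ periods, the remainders in the first two lines sum to $O_n(\eta)$.
By Lemma~\ref{lem:kernel}, $\|\Theta^\theta\|\le C'$ and $|U(\theta)|\le C'\|\eps_\theta\|$, with $C'$ independent of $n$ and $R$.
If $\|\eps_0\|\le B_0$, Gronwall's inequality gives, for small $\eta$,
\[
\|\eps_j\|\le e^{C'S}(B_0+1)\;,\qquad|\theta(t)-\theta(0)|\le C'Se^{C'S}(B_0+1)+1\;.
\]
For $R$ larger than the last bound, the ball is not left.
The second line of~\eqref{eq:step} is then an Euler scheme for $d\eps/ds=-\Theta\eps$, whose perturbation vanishes by Lemma~\ref{lem:kernel}.
The initial output is conditionally Gaussian with covariance tending to $\Sigma_{L+1}$.
Hence $\|\eps_0\|$ is tight, and letting $B_0$ grow proves the first claim.

For the second claim, let $\Theta^*\psi=\bar\lambda\psi$ with $\re\lambda<0$; such a $\psi\neq0$ exists because $\Theta$ is compact.
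Then $|\langle e^{-s\Theta}\eps_0,\psi\rangle|=e^{-s\re\lambda}|\langle\eps_0,\psi\rangle|$.
The variable $\langle\eps_0,\psi\rangle$ converges in law to a possibly degenerate Gaussian with mean $\langle f^*,\psi\rangle\ne0$, which has no atom at zero.
Taking $S$ large completes the proof.\qed

\subsection{Convergence of linear networks}

For a positive function $\gamma$ on $F$, let $\Gamma=\diag(\gamma_\omega^{-L})$.

\begin{lemma}\label{lem:gauge}
Suppose that a linear network has $\kappa<1$ such that
\begin{equation}\label{eq:kappa}
\max\big(|\Phi_{\omega\omega'}|,|\Psi_{\omega\omega'}|\big)\le\kappa\,\gamma_\omega/\gamma_{\omega'}\qquad(\omega\ne\omega'\text{ in }F)\;.
\end{equation}
If $|F|(L+1)\kappa^L\le\frac12$, then the conclusions of Theorem~\ref{thm:critical}(a) hold with $\|f\|_*=\|\Gamma f\|$.
\end{lemma}

\begin{proof}
The matrix $M'=\Gamma M\Gamma^{-1}$ has real diagonal entries of at least $1$.
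Its other entries have modulus at most $(L+1)\kappa^L$.
Its Hermitian part is therefore at least $\frac12I$.
The Hermitian part of $\Gamma\Theta\Gamma^{-1}$ is the entrywise product of that of $M'$ with the positive semidefinite matrix $(G_{\omega\omega'})$.
By the Schur product theorem, it is at least $\frac12\diag(G_{\omega\omega})\ge\frac12\mu I$.
This is~\eqref{eq:lyap}.

Let $f^*\in V$.
All $\eps_j$ lie in $V$, as does the range of $\Theta^\theta$, and $m_j=O(\|\eps_j\|_*)$.
By Lemma~\ref{lem:kernel}, with probability tending to one, \eqref{eq:lyap} holds for all $\Theta^\theta$ in the ball, with $2\mu/5$ in place of $\mu/2$.
For small $\eta$, Eqn.~\eqref{eq:step} then gives
\[
\|\eps_{j+1}\|_*+\sqrt\eta\,\zeta_{j+1}\le(1-\mu\eta T/3)\big(\|\eps_j\|_*+\sqrt\eta\,\zeta_j\big)\;.
\]
Thus $\eta T\sum_j\|\eps_j\|_*\le3(\|\eps_0\|_*+1)/\mu$, and the third line of~\eqref{eq:step} gives $\sum_j\zeta_j=O_n(1)$.
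The parameters therefore move by at most $C''(\|\eps_0\|_*+1)+O_n(\eta)$, with $C''$ independent of $n$ and $R$.
By tightness of $\|\eps_0\|_*$, we can choose $R$ such that, with probability as close to one as we wish, the ball is never left.
Then $\eps_j$, $\zeta_j$ and $\dot\theta$ decay exponentially.
So does the online error, which is $O_n(m_j+\zeta_j)$.
\end{proof}

For two populations, write $z=H(\omega)/H(\omega')$, so that
\begin{equation}\label{eq:two}
\Phi_{\omega\omega'}=1-p+pz\;,\qquad\Psi_{\omega\omega'}=1-p+pz\,|H(\omega')|^2\;.
\end{equation}
For $\omega>0$, we have $|H(\omega)|<1$ and $-\pi/2<\arg H(\omega)<0$.
This has two consequences.
\begin{enumerate}
\item[(F1)] If $\re z\ge0$, and in particular if $\omega\omega'\ge0$, then $|\Psi_{\omega\omega'}|\le|\Phi_{\omega\omega'}|$.
The inequality is strict unless $\omega'=0$, in which case $\Psi_{\omega\omega'}=\Phi_{\omega\omega'}$.
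\item[(F2)] If $\omega\omega'<0$, then $|\Phi|$ and $|\Psi|$ are strictly smaller at $(\omega,\omega')$ than at $(|\omega|,|\omega'|)$.
Indeed, $|z|$ is the same, while $|\arg z|$ is larger and still below $\pi$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(a)]
We have $z=N_1/N_0$, where
\[
N_0=(1+i\omega\tm)(1+i\omega'\tp)\;,\qquad N_1=(1+i\omega\tp)(1+i\omega'\tm)\;.
\]
These satisfy $N_0N_1=P(\omega)P(\omega')$ and $N_1-N_0=-i(\tm-\tp)(\omega-\omega')$.
Since $\Phi_{\omega\omega'}\Phi_{\omega'\omega}=1+p(1-p)(z-1)^2/z$, this also proves~\eqref{eq:w}.

Let $\omega\ne\omega'$ lie in $[-\wc,\wc]$.
Then $N_0$ and $N_1$ are distinct, have the same real part $X>0$, and have arguments in $[-\pi/4,\pi/4]$.
The function $Y\mapsto\log(X^2+Y^2)$ is strictly convex on $[-X,X]$, so
\[
|(1-p)N_0+pN_1|<|N_0|^{1-p}|N_1|^p\;,\qquad\text{that is,}\qquad|\Phi_{\omega\omega'}|<|z|^p\;.
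\]
Also $\re z\ge0$, so (F1) applies.
As $F$ is finite, \eqref{eq:kappa} holds with $\gamma=|H|^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chi}, second claim]
For $p=1/2$ and $\gamma=|H|^{1/2}$, we have $|\Phi_{\omega\omega'}|\gamma_{\omega'}/\gamma_\omega=|w(\omega,\omega')|^{1/2}$.
This equals one on the diagonal and is at most $\chi<1$ elsewhere.
Facts (F1) and (F2) now give~\eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
All entries of $M'$ have modulus at most $L+1$.
The eigenvalues of $\Theta$ on $V$ thus satisfy $|\lambda|\le(L+1)\|G\|_{\mathrm{HS}}$ and $\re\lambda\ge\mu/2$.
The matrix $\Theta^{\mathrm{AM}}$ is positive semidefinite, with diagonal $(L+1)G_{\omega\omega}(1-p+p|H(\omega)|^2)^L$.
Its condition number is at least the ratio of any two diagonal entries, and $|H|$ is strictly decreasing in $|\omega|$.
\end{proof}

\subsection{Instability of linear networks}

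We use Lidskii's theorem: the trace of a trace-class operator is the sum of its eigenvalues~\cite{simon}.
For a real trace-class $\Theta$, it gives
\begin{equation}\label{eq:trace}
\sum\re\lambda=\tr\Theta\;,\qquad\sum(\re\lambda)^2\ge\tr\Theta^2\;.
\end{equation}
In particular, $\tr\Theta^2>(\tr\Theta)^2$ implies instability.

For two populations and $\omega\omega'\ge0$, we sum the geometric series in~\eqref{eq:linear} using (F1).
As $L\to\infty$,
\begin{equation}\label{eq:asym}
M_{\omega\omega'}=\frac{\Phi_{\omega\omega'}^{L+1}\,(1+o(1))}{pz\,(1-|H(\omega')|^2)}\quad(\omega'\ne0)\;,\qquad
M_{\omega0}=(L+1)\,\Phi_{\omega0}^L\;.
\end{equation}
For $\omega\omega'>0$, the factors $z$ cancel in $M_{\omega\omega'}M_{\omega'\omega}$.
This product is therefore asymptotic to a \emph{positive} constant times $w(\omega,\omega')^{L+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
Choose $\wc<\omega<\omega'<\Omega$ with rational ratio and with $\arg P(\omega')<\pi/2$.
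Then $\arg[P(\omega)P(\omega')]\in(\pi/2,\pi)$, so $w=w(\omega,\omega')$ has $\re w>1$ and $\im w>0$.
Multiply both frequencies by a common positive factor.
The argument of $w$ is real-analytic in this factor and tends to zero with it, so it is not constant on any interval.
A factor close to one therefore preserves all the inequalities above and makes $w/|w|$ a root of unity of odd order.

Take $x=\cos\omega t+\cos\omega't$ and $\chi=|w|^{1/2}>1$.
Choose an even $\gamma$ with $|\Phi_{\omega\omega'}|\gamma_{\omega'}/\gamma_\omega=\chi$; the same equation then holds with $\omega$ and $\omega'$ exchanged.
By~\eqref{eq:asym}, (F1) and (F2), the matrices $\chi^{-L}\Gamma\Theta\Gamma^{-1}$ are bounded.
Each of their limit points is a direct sum of two antidiagonal blocks, on $\{\omega,\omega'\}$ and on $\{-\omega,-\omega'\}$.
The entries of the first block have product $A\xi$, where $A>0$ is fixed and $\xi$ is a power of $w/|w|$.
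There are finitely many such $\xi$, and none equals $-1$.
One of the eigenvalues $\pm\sqrt{A\xi}$ thus has real part at most $-2c$, for a fixed $c>0$.
Continuity of the spectrum gives the claim for all large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chi}, first claim]
We have $\tr\Theta^2=\sum|G_{\omega\omega'}|^2M_{\omega\omega'}M_{\omega'\omega}$, and no $G_{\omega\omega'}$ vanishes because the input is scalar.
By (F1) and (F2), all terms are exponentially smaller than $\chi^{2L}$, except those with $\omega\omega'\ge0$ and $|w|=\chi^2$.

If none of these pairs contains the frequency zero, \eqref{eq:asym} gives
\[
\tr\Theta^2=\chi^{2L}\big(Q(L)+o(1)\big)\;,\qquad Q(L)=\sum_ja_j\xi_j^{L+1}\;,
\]
with distinct $\xi_j$ of modulus one and with $a_j>0$.
Otherwise, the pairs containing zero dominate, and the same formula holds with an extra factor $L+1$ and with complex $a_j\ne0$.
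No cancellation occurs in this case, and no $\xi_j$ equals one.
Indeed, the numbers $w(\omega,0)=1+p(1-p)(H+1/H-2)$ for $\omega\neq0$ are distinct and nonreal, because the values $H(\omega)$ are distinct, nonreal and inside the unit disc.

In both cases, $Q$ is real and bounded, with nonnegative mean and positive mean square over $L$.
Hence $Q$ exceeds a positive constant on a set of positive lower density.
Since $\tr\Theta=O(L)$ and $\dim V$ is fixed, \eqref{eq:trace} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Let $\gamma=\prod_\nu|H_\nu|^{p_\nu}$ and $\Delta(\omega,\omega')=\log(|\Phi_{\omega\omega'}|\gamma_{\omega'}/\gamma_\omega)$.
Both $\Delta$ and $\partial_\omega\Delta$ vanish on the diagonal.
Moreover, $\partial_\omega^2\Delta(0,0)=-\operatorname{Var}(\tm_\nu-\tp_\nu)<0$, where the variance is taken over the mixture.
So $\Delta<0$ off the diagonal of a small square around the origin.
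On a possibly smaller square, the ratios $z_\nu=H_\nu(\omega)/H_\nu(\omega')$ satisfy $\re(z_\nu\bar z_{\nu'})\ge0$.
As $|H_\nu|\le1$, expanding the squared moduli gives $|\Psi|\le|\Phi|$.
Lemma~\ref{lem:gauge} applies.

For $x=1+\cos\omega t$ and $\omega\to\infty$, we have $H_\nu(\pm\omega)\to\alpha_\nu=\tp_\nu/\tm_\nu$.
All entries of $\Phi$ and $\Psi$ therefore have positive limits, and
\[
\lim_{\omega\to\infty}\tr\Theta^2\ge\Big(\sum_\nu p_\nu\alpha_\nu\cdot\sum_\nu p_\nu/\alpha_\nu\Big)^L\;,\qquad 0\le\tr\Theta\le\tfrac32(L+1)\;.
\]
The base exceeds one by the Cauchy--Schwarz inequality, so \eqref{eq:trace} applies for large $L$.
\end{proof}

\subsection{Steady inputs: proof of Theorem~\ref{thm:steady}(a)}

By induction, all $\Sigma_\ell$, $D_{\ell\nu}$ and $\Theta_\ell$ depend only on $t-t'$.
They commute with the filters, so the conjugations in~\eqref{eq:kernel} disappear.
With pointwise products,
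\begin{equation}\label{eq:steady}
\Theta=\sum_{\ell=1}^{L+1}\eta_\ell\,\Sigma_\ell\prod_{j=\ell}^L\Big(g_{j+1}^2\sum_\nu p_{j\nu}D_{j\nu}\Big)\;.
\end{equation}
This is a sum of products of covariance kernels, and hence self-adjoint and positive semidefinite.

Now make the additional assumptions.
For a stationary Gaussian process $y$ with correlation function $\varrho$, the Hermite expansion (see, e.g.,~\cite{daniely}) gives $\E[\varphi(y(t))\varphi(y(t'))]=\sum_jc_j^2\varrho(t-t')^j$.
Infinitely many $c_j$ are nonzero, because $\tanh$ is not a polynomial.
The same holds for $\varphi'$.
In the first layer, $\varrho$ has positive Fourier coefficients on $F\cup\{0\}$, since $\sigma_1>0$ and no filter vanishes.
This set is symmetric and generates $(2\pi/T)\mathbb Z$, so each frequency occurs in $\varrho^j$ for all large $j$.
Hence all Fourier coefficients of $\Sigma_2$ and $D_{1\nu}$ are positive, and by induction so are those in the later layers.
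By~\eqref{eq:steady}, all eigenvalues $\Theta_{\omega\omega}$ are positive.

Thus $e^{-S\Theta}f^*\to0$ as $S\to\infty$.
The conditional covariance of $f_{\theta(0)}$ tends uniformly to $\Sigma_{L+1}$, so its diagonal Fourier coefficients and their sum converge.
Therefore, the conditional mean of $\|e^{-S\Theta}f_{\theta(0)}\|^2$ tends in probability to $\sum_\omega e^{-2S\Theta_{\omega\omega}}(\Sigma_{L+1})_{\omega\omega}$, which vanishes as $S\to\infty$.
Markov's inequality and Theorem~\ref{thm:limit} finish the proof.\qed

\subsection{All other inputs: proof of Theorem~\ref{thm:steady}(b)}

Rescale time so that $T=2\pi$, and set all $\sigma_\ell=0$ for now.

\paragraph{Coupling two different frequencies}
We first find a covariance kernel $K$ with $K_{kl}\ne0$ for some $|k|\ne|l|$.
If $G$ has such an entry, put $K=G$ and $\ell_0=1$.
Otherwise, the only off-diagonal entries of $G$ are the $G_{k,-k}$, and they do not all vanish.
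Then $q(t)=G(t,t)$ is a trigonometric polynomial of some degree $j\ge1$.
An instantaneous first layer with gain $g_1$ has the output covariance
\[
K(t,t')=g_1^2G(t,t')-g_1^4\,G(t,t')\big(q(t)+q(t')\big)+O(g_1^6)\;,
\]
by $\tanh y=y-y^3/3+O(|y|^5)$.
If $k$ is the largest frequency of $x$, then $K_{k+j,k}=-g_1^4\hat q_jG_{kk}+O(g_1^6)$.
Fix a small $g_1$ for which this is nonzero, and put $\ell_0=2$.

\paragraph{Reduction to a linear stack}
From layer $\ell_0$ onward, use $N$ hidden layers.
Each has two equal populations with filters $H$ and $1/H$, where $H$ is retrospective.
Put $g_{\ell_0}=\delta$ and $\eta_{\ell_0}=\delta^{-2}$, set all later gains to one, and set all other $\eta_\ell$ to zero.
As $\delta\to0$, the kernels $D_{\ell\nu}$ of these layers tend uniformly to $1$.
Hence $\Theta$ converges in norm to the operator
\[
\Theta^{(N)}_{kl}=K_{kl}\Phi_{kl}^N\;,\qquad\Phi_{kl}=\Phi_{lk}=\tfrac12(z+1/z)\;,\qquad z=H(k)/H(l)\;.
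\]
Nonzero eigenvalues of compact operators vary continuously under perturbations in norm, and $\Theta$ is continuous in $g_\ell$, $\sigma_\ell$ and $\eta_\ell$.
It therefore suffices to make $\Theta^{(N)}$ unstable.
We can then fix a small $\delta$, and afterwards make all $\sigma_\ell$ and $\eta_\ell$ positive.

The continuous covariance kernel $K$ is trace class, and $\Theta^{(N)}$ is an average of conjugates of $K$.
So $\tr\Theta^{(N)}=\tr K$.
By~\eqref{eq:trace}, we need only find $H$ and $N$ such that
\begin{equation}\label{eq:goal}
s_N:=\tr(\Theta^{(N)})^2=\sum_{k,l}|K_{kl}|^2\Phi_{kl}^{2N}>(\tr K)^2\;.
\end{equation}

\paragraph{Case 1: $K_{0l}\ne0$ for some $l\ne0$}
Let $\tp=\alpha\tm$ and $\tm\to\infty$.
Then $H(0)=1$, while $H(k)\to\alpha$ uniformly in $k\ne0$.
So $s_1$ tends to a sum of nonnegative terms, one of which is $|K_{0l}|^2(\alpha+1/\alpha)^2/4$.
A small $\alpha$ gives~\eqref{eq:goal}.

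\paragraph{Case 2: $K_{0l}=0$ for all $l\ne0$}
Now $K_{kl}\ne0$ for some $0<|k|<|l|$.
As $\tm\to\infty$ and $\tp\to0$, the corresponding $z$ tends to $l/k$.
We can thus fix time constants with $|\Phi_{kl}|>1$ and with $\tm\tp$ irrational.

Let $\pi$ be the finite measure that places the mass $|K_{kl}|^2$ at $\Phi_{kl}^2$, for all $k,l$.
Its support $Z$ lies in the set of values $\Phi_{kl}^2$ with $k,l\in(\mathbb Z\setminus\{0\})\cup\{\infty\}$, which contains $1$.
Hence $Z$ is compact and countable.
It also avoids the ray $(1,\infty)$.
Indeed, $\Phi_{kl}^2>1$ forces $z$ to be real and different from one, so that $k\ne l$ and $\arg H(k)=\arg H(l)$.
But
\[
\tan\arg H(k)=-\frac{(\tm-\tp)\,k}{1+\tm\tp k^2}\;,
\]
so this requires $\tm\tp kl=1$ or $\{k,l\}=\{0,\infty\}$, and both are excluded.

Suppose that~\eqref{eq:goal} fails for every $N\ge1$; it also fails for $N=0$.
Then the series
\[
\sum_{N\ge0}\big((\tr K)^2-s_N\big)u^N=\frac{(\tr K)^2}{1-u}-\int\frac{\pi(d\xi)}{1-u\xi}
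\]
has nonnegative coefficients.
Its right-hand side is analytic outside a closed countable set that does not meet $[0,1)$.
Removing such a set leaves a disc connected, so the identity holds wherever both sides are defined in the disc of convergence.
By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence~\cite{flajolet}.
The radius of convergence is therefore at least one.

On the other hand, $Z\cap\{|\xi|>1\}$ is nonempty, countable and locally compact.
By Baire's theorem, it has an isolated point $\xi_0$.
This point is an atom of $\pi$, so the right-hand side has a pole at $1/\xi_0$, inside the unit disc.
This contradiction proves~\eqref{eq:goal}.\qed

\begin{thebibliography}{99}\small
\bibitem{lillicrap} T. P. Lillicrap and A. Santoro. Backpropagation through time and the brain. \emph{Curr. Opin. Neurobiol.} 55 (2019).
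\bibitem{gle} B. Ellenberger, P. Haider, F. Benitez, J. Jordan, K. Max, I. Jaras, L. Kriener and M. A. Petrovici. Backpropagation through space, time and the brain. arXiv:2403.16933 (2024).
\bibitem{le} P. Haider, B. Ellenberger, L. Kriener, J. Jordan, W. Senn and M. A. Petrovici. Latent Equilibrium: a unified learning theory for arbitrarily fast computation with arbitrarily slow neurons. \emph{NeurIPS} (2021).
\bibitem{zucchet} N. Zucchet, Q. Feng, A. Laborieux, F. Zenke, W. Senn and J. Sacramento. Teaching signal synchronization in deep neural networks with prospective neurons. arXiv:2511.14917 (2025).
\bibitem{vle} S. Brandt, P. Haider, W. Senn, F. Benitez and M. A. Petrovici. A Variational Latent Equilibrium for learning in neuronal circuits. arXiv:2603.09600 (2026).
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS} (2018).
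\bibitem{bordelon} B. Bordelon and C. Pehlevan. The influence of learning rule on representation dynamics in wide neural networks. \emph{ICLR} (2023).
\bibitem{eilers} L. Eilers, R.-M. Memmesheimer and S. Goedeke. A generalized neural tangent kernel for surrogate gradient learning. \emph{NeurIPS} (2024).
\bibitem{yang} G. Yang. Tensor Programs II: neural tangent kernel for any architecture. arXiv:2006.14548 (2020).
\bibitem{liu} C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS} (2020).
\bibitem{riedle} B. D. Riedle and P. V. Kokotovi\'c. A stability--instability boundary for disturbance-free slow adaptation with unmodeled dynamics. \emph{IEEE Trans. Autom. Control} 30 (1985).
\bibitem{anderson} B. D. O. Anderson et al. \emph{Stability of Adaptive Systems: Passivity and Averaging Analysis}. MIT Press (1986).
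\bibitem{meulemans} A. Meulemans, F. Carzaniga, J. Suykens, J. Sacramento and B. F. Grewe. A theoretical framework for target propagation. \emph{NeurIPS} (2020).
\bibitem{hatano} N. Hatano and D. R. Nelson. Localization transitions in non-Hermitian quantum mechanics. \emph{Phys. Rev. Lett.} 77 (1996).
\bibitem{simon} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd ed., Chapter 3. American Mathematical Society (2005).
\bibitem{daniely} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS} (2016).
\bibitem{flajolet} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}, Theorem IV.6. Cambridge University Press (2009).
\end{thebibliography}

\end{document}
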